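\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\HH}{{\mathsf H}}
\newcommand{\TT}{{\mathsf T}}
\newcommand{\Xp}{{\mathbb X^{>}}}
\newcommand{\Xpp}{{\mathbb X^{\gg}}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp bounds on the conditioning of robust\\ port-Hamiltonian representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the state-space transformations that bring a strictly passive continuous-time model of order $n$ to normalized port-Hamiltonian form. Suppose that the smallest eigenvalue of the resulting dissipation matrix has to reach a fixed fraction $\theta\in(0,1)$ of its supremum. We show that, in the worst case, this multiplies the best attainable condition number by a factor of exact order $n^{-1/4}\big(\frac{1+\theta}{1-\theta}\big)^n$. The lower bound comes from real minimal systems with one port, and the upper bound holds for any number of ports. We also show that the passivity radius is in general not the supremum of the radii certified by single quadratic storage functions. The quotient of the two is unbounded over all models, and its sharp bound for normalized port-Hamiltonian models is $1+\sqrt2$.
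\end{abstract}

\section{Introduction}

This paper concerns the choice of coordinates for a passive linear system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with state $x(t)\in\mathbb C^n$ and port variables $u(t),y(t)\in\mathbb C^m$. We write $\M=\{A,B,C,D\}$ for the model and $\mathcal T(s)=D+C(sI-A)^{-1}B$ for its transfer function. Each positive definite solution $X=T^\HH T$ of the Kalman--Yakubovich--Popov (KYP) inequality defines a storage function \cite{Wil71}, and the change of variables $x\mapsto Tx$ then gives a port-Hamiltonian (pH) representation.

Beattie, Mehrmann and Van Dooren \cite{BMV} proposed two goals for the choice of $X$. The new representation should remain passive under large perturbations, and $T$ should be well conditioned. For the first goal they introduced the $X$-passivity radius and examined the analytic center of the KYP inequality, see also \cite{BMNV}. Mehrmann and Van Dooren \cite{MV} then determined the supremum $\xi_*$ of the $X$-passivity radii over all representations, and descriptor systems are treated in \cite{BPV}. To our knowledge, it has not been determined how far the two goals are compatible.

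Our main result answers this question in the worst case. Let $0<\theta<1$ and $r=\frac{1+\theta}{1-\theta}$. For every strictly passive model, a pH representation with certified radius at least $\theta\xi_*$ can be obtained by increasing the best condition number by a factor at most $r^n\min\{1,c(\theta)n^{-1/4}\}$. This bound involves neither $m$ nor the size of the coefficients. Conversely, for every $n\ge2$ there is a real minimal one-port, already in pH form, that needs the factor $r^n/(9(1+n\theta)^{1/4})$. The base $r$ cannot be lowered by using the true passivity radius or by admitting representations that are not pH.

Our second result concerns Lemma~1 of \cite{BMV}, restated as Lemma~3.2 in \cite{MV} and in \cite{BPV}. It identifies the passivity radius of a model with the supremum of its $X$-passivity radii. We show that this identity fails, and replace it by a sharp inequality whose constant is governed by the conditioning of the transformation to pH form.

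Related questions have been studied for systems without ports. Lyapunov matrices of least condition number for the sharp decay rate are considered in \cite{AAS}, exponentially ill conditioned Gramians in \cite{MR}, and the comparison of Lyapunov bounds with transient peaks in \cite{peaks}. Our examples are built from the triangular Toeplitz matrix that is extremal in the resolvent estimate of Davies and Simon \cite{DS}, see also \cite{SZ}. The upper bounds use two classical ideas, the interpolation of quadratic norms by operator monotone functions \cite{Don} and Glover's all-pass construction \cite{Glo}. Gaps between constant and frequency dependent scalings are familiar from the structured singular value \cite{PD}, and the failure of the identity above is of this kind.

Section~\ref{sec:prelim} collects the definitions and states the main theorem. The lower bound is proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:gap} compares the two notions of radius, and Section~\ref{sec:concl} lists what remains open.

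\section{Passivity radii, port-Hamiltonian forms, and conditioning}\label{sec:prelim}

We use the Euclidean and spectral norms, and put $\kappa(T)=\|T\|\,\|T^{-1}\|$. For Hermitian $H$ we abbreviate $H[v]=v^\HH Hv$. Set
\[
M=\begin{bmatrix}-A&-B\\ C&D\end{bmatrix},\qquad
\hat X=\begin{bmatrix}X&0\\0&I_m\end{bmatrix},\qquad
W(X)=\hat XM+M^\HH\hat X .
\]
The leading block of $W(X)$ is $V(X)=-XA-A^\HH X$. As in \cite{BMV}, let
\[
\Xp=\{X>0\mid W(X)\ge0\},\qquad \Xpp=\{X>0\mid W(X)>0\}.
\]
We call $\M$ \emph{strictly passive} if $\Xpp\ne\emptyset$. In this case $A$ is asymptotically stable and $\mathcal T(i\omega)+\mathcal T(i\omega)^\HH>0$ for all real $\omega$. We will need the strict KYP lemma, see e.g.\ \cite{Ran}, in the following form.

\begin{lemma}\label{lem:kyp}
Let $A$ be asymptotically stable, let $\Psi(x,e)$ be a Hermitian form, and let $\epsilon>0$. Suppose that $\Psi(x,e)\ge\epsilon\|e\|^2$ whenever $i\omega x=Ax+B_0e$ with $\omega\in\mathbb R$. Then there is a Hermitian $X$ such that the form $\Psi(x,e)-2\Re x^\HH X(Ax+B_0e)$ is positive definite.
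\end{lemma}

\subsection{The passivity radius and the passivity margin}

The \emph{passivity radius} $\rho_\M$ is the infimum of $\|\Delta\|$ over all complex $\Delta$ for which $M+\Delta$ is not strictly passive \cite{OV}. For $X\in\Xpp$, the \emph{$X$-passivity radius} $\rho_\M(X)$ is the infimum of $\|\Delta\|$ over all $\Delta$ for which $W(X)+\hat X\Delta+\Delta^\HH\hat X$ is not positive definite. Clearly $\rho_\M(X)\le\rho_\M$. It is known \cite[Theorem~3.3 and Corollary~3.4]{MV} that
\begin{equation}\label{rhoX}
\rho_\M(X)=\max\{\varrho\mid W(X)\ge\varrho(\gamma\hat X^2+\gamma^{-1}I)\text{ for some }\gamma>0\}.
\end{equation}
Rank one perturbations suffice in \eqref{rhoX} and wherever we destroy passivity below, so our results also hold when $\Delta$ is measured in the Frobenius norm.

A model with $I\in\Xp$ is a \emph{normalized pH model}, and $\frac12(M+M^\HH)$ is its \emph{dissipation matrix}. If $X=T^\HH T\in\Xp$, then $\M_T=\{TAT^{-1},TB,CT^{-1},D\}$ is such a model. The smallest eigenvalue of its dissipation matrix is the \emph{passivity margin}
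\[
\xi(X)=\max\{\xi\mid W(X)\ge2\xi\hat X\}.
\]
For $X\in\Xpp$, formula \eqref{rhoX} gives $\rho_\M(X)\le\xi(X)=\rho_{\M_T}(I)$. Hence $\xi_*=\sup_{X\in\Xp}\xi(X)$ is the supremum of the radii that one storage function can certify, over all coordinate systems. In the notation of \cite{MV}, $\xi_*=\Xi/2$.

\begin{remark}\label{rem:min}
Let $m\le n$. A model with $X_0\in\Xp$ is a limit of minimal models with $X_0\in\Xpp$ and with $B,C$ of rank $m$. These can be taken real if the model is real. Indeed, replacing $M$ by $M+\epsilon I$ adds $2\epsilon\hat X_0$ to $W(X_0)$, and the other properties are generic.
\end{remark}

\subsection{The cost of a prescribed margin}

\begin{definition}
For a strictly passive model and $0\le\theta<1$, let
\[
\kappa_\M(\theta)=\inf\{\kappa(X^{1/2})\mid X\in\Xp,\ \xi(X)\ge\theta\xi_*\}.
\]
Let $\mathcal K_n(\theta)$ be the supremum of $\kappa_\M(\theta)/\kappa_\M(0)$ over all minimal strictly passive models of order $n$, with any number of ports.
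\end{definition}

Thus $\kappa_\M(0)$ is the best condition number of a transformation to normalized pH form. From now on $0<\theta<1$, and
\[
a=1-\theta,\qquad r=\frac{1+\theta}{1-\theta},\qquad
W_\theta(X)=W(X)-2\theta\hat X,\qquad V_\theta(X)=V(X)-2\theta X .
\]

\begin{theorem}\label{thm:main}
There is a continuous function $c:(0,1)\to(0,\infty)$ such that, for all $n\ge2$ and $0<\theta<1$,
\[
\frac{r^n}{9(1+n\theta)^{1/4}}\ \le\ \mathcal K_n(\theta)\ \le\ r^n\min\Big\{1,\frac{c(\theta)}{n^{1/4}}\Big\}.
\]
\end{theorem}

For instance, $2\cdot10^8<\mathcal K_{20}(\frac12)<4\cdot10^9$ and $\mathcal K_{40}(\frac12)>6\cdot10^{17}$. Inverting the bounds shows how much of the margin can be guaranteed when the loss of conditioning is prescribed.

\begin{corollary}\label{cor:tanh}
For $n\ge2$ and $b\ge2$, let $\Theta_n(b)=\sup\{\theta\mid\mathcal K_n(\theta)\le b\}$. Then
\[
\tanh\frac{\log b}{2n}\ \le\ \Theta_n(b)\ \le\ \tanh\frac{\log(9b)+\frac14\log\log(9b)}{2n}.
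\]
In particular, $\Theta_n(n^s)\sim s\log n/(2n)$ as $n\to\infty$, for each fixed $s>0$.
\end{corollary}

\begin{proof}
Put $t=n\log r$, so that $\theta=\tanh(t/2n)$ and $n\theta\le t/2$. The first inequality follows from $\mathcal K_n(\theta)\le e^t$. If $\mathcal K_n(\theta)\le b$, then $t\le\log(9b)+\frac14\log(1+t/2)$. This gives $t\le\frac87\log(9b)$, hence $1+t/2\le\log(9b)$, and the second inequality follows.
\end{proof}

\section{A lower bound for the condition number}\label{sec:lower}

In both halves of Theorem~\ref{thm:main}, the factor $n^{-1/4}$ comes from the integrals
\[
\eta_j=\frac1{2\pi}\int_{\mathbb R}\frac{2}{a^2+\omega^2}
\left(\frac{(1+\theta)^2+\omega^2}{a^2+\omega^2}\right)^{j}d\omega,\qquad j=0,1,\dots
\]

\begin{lemma}\label{lem:eta}
We have $\displaystyle\frac{r^{2j}}{5a\sqrt{1+j\theta}}\le\eta_j\le\frac{\sqrt2\,r^{2j}}{a\sqrt{1+j\theta}}$.
\end{lemma}

\begin{proof}
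The substitution $\omega=a\tan\phi$ gives
\[
\frac{a\eta_j}{r^{2j}}=\frac1\pi\int_{-\pi/2}^{\pi/2}(1-\beta\sin^2\phi)^j\,d\phi,
\qquad \beta=\frac{4\theta}{(1+\theta)^2}\in[\theta,4\theta].
\]
The integrand is at most $\exp(-4j\theta\phi^2/\pi^2)$, so the right side is at most $\min\{1,(j\theta)^{-1/2}\}\le\sqrt{2/(1+j\theta)}$. The integrand is also nonnegative and at least $1-\phi^2/\phi_0^2$, where $\phi_0=\frac12(1+j\theta)^{-1/2}$. Integrating over $|\phi|\le\phi_0$ and using $2/(3\pi)>1/5$ gives the lower bound.
\end{proof}

In \cite[Section~5.2]{BMV}, the condition number is estimated through the largest eigenvalue of the minimal KYP solution and the smallest eigenvalue of the maximal one. We apply this idea to the inequality $W_\theta(X)\ge0$ for a chain in which $n-1$ states feed the port and the port feeds the last state.

\begin{theorem}\label{thm:lower}
For every $n\ge2$ and $0<\theta<1$ there is a real, minimal, strictly passive, normalized pH model of order $n$ with $m=1$ that has the following properties.
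\begin{itemize}
\item[(a)] If $X\in\Xp$ and $\xi(X)\ge\theta\xi_*$, then $\displaystyle\kappa(X^{1/2})\ge\frac{r^n}{9(1+n\theta)^{1/4}}$.
\item[(b)] If $T$ is any invertible matrix with $\rho_{\M_T}\ge\theta\xi_*$, then $\displaystyle\kappa(T)\ge\frac{\theta(1-\theta)}{11n}\,r^n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $L_n$ be the $n\times n$ lower triangular matrix with $1$ on the diagonal and $2$ everywhere below it. We first consider the non-minimal model
\begin{equation}\label{chain}
A=-L_n,\qquad B=-2e_n,\qquad C=2(e_1+\dots+e_{n-1})^\TT,\qquad D=1 .
\end{equation}
All entries of $M+M^\HH$ equal $2$, so $I\in\Xp$. Exchanging the last two indices turns $M$ into $L_{n+1}$. A diagonal similarity, scaled to have entry $1$ at the port, therefore brings $M$ arbitrarily close to $I$. Hence $\xi_*\ge1$.

If $(sI+L_n)z=e_1$, then $z_1=1/(s+1)$ and $z_j=-2(z_1+\dots+z_{j-1})/(s+1)$ for $j>1$. Thus
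\begin{equation}\label{res}
Cz=\frac{2(s-1)^{n-2}}{(s+1)^{n-1}},\qquad z_n=-\frac{2(s-1)^{n-2}}{(s+1)^n}.
\end{equation}

Let $X>0$ satisfy $W_\theta(X)\ge0$. Since $Ae_n=-e_n$ and $Ce_n=0$, the trailing $2\times2$ block of $W_\theta(X)$ is
\[
2\begin{bmatrix}aX_{nn}&X_{nn}\\X_{nn}&a\end{bmatrix},
\]
and so $X_{nn}\le a^2$. Next, solve $\dot x=(A+\theta I)x+Bu$ with $x(0)=e_1$. The function $g=Cx$ does not depend on $u$, because $B$ is an eigenvector of $A$ in the kernel of $C$. By \eqref{res} with $s=i\omega-\theta$ and Plancherel's theorem, $\int_0^\infty g^2\,dt=2\eta_{n-2}$. For the input $u=-g/(2a)$, the inequality $W_\theta(X)\ge0$ yields
\[
\frac{d}{dt}X[x]\le2u(g+au)=-\frac{g^2}{2a}.
\]
As $X[x]\ge0$, integration gives $X_{11}\ge\eta_{n-2}/a$. By Lemma~\ref{lem:eta} and $ar\le2$,
\begin{equation}\label{eighty}
\kappa(X)\ge\frac{X_{11}}{X_{nn}}\ge\frac{r^{2n-4}}{5a^4\sqrt{1+n\theta}}\ge\frac{r^{2n}}{80\sqrt{1+n\theta}} .
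\end{equation}

By Remark~\ref{rem:min}, there are real minimal models $\M_\nu$ with $I\in\Xpp$ that converge to \eqref{chain}. Their optimal margins satisfy $\liminf\xi_{*,\nu}\ge1$, since $\xi(X)$ is continuous in $M$ for each fixed $X$. We show that $\M_\nu$ satisfies (a) and (b) for all large $\nu$.

Suppose that matrices $X_\nu$ violate (a) for infinitely many $\nu$. A subsequence of $\hat X_\nu/\|\hat X_\nu\|$ converges to some $P=\diag(X,\lambda)\ne0$ with $PM+M^\HH P-2\theta P\ge0$. Either $X=0$, or $X>0$ and $\kappa(X)\le r^{2n}/(81\sqrt{1+n\theta})$. If $X=0$, the leading block of the inequality vanishes. This forces $\lambda C=0$, which is impossible. Hence $X>0$. Likewise, $\lambda=0$ would force $XB=0$. So $W_\theta(X/\lambda)\ge0$, which contradicts \eqref{eighty}. This proves (a).

For (b), note that a model with a singular state matrix is not strictly passive. The hypothesis therefore gives $\sigma_{\min}(TA_\nu T^{-1})\ge\theta\xi_{*,\nu}$. For $0<\tau<\theta\xi_{*,\nu}$ it follows that $\|T(A_\nu+\tau I)^{-1}T^{-1}\|\le(\theta\xi_{*,\nu}-\tau)^{-1}$, and thus
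\[
\kappa(T)\ge(\theta\xi_{*,\nu}-\tau)\,\|(A_\nu+\tau I)^{-1}\| .
\]
Take $\tau=\theta-\theta a/(2n)$. By \eqref{res}, the lower limit of the right side is at least
\[
\frac{\theta a}{2n}\cdot\frac{2(1+\tau)^{n-2}}{(1-\tau)^n}
\ge\frac{\theta a}{4n}\Big(\frac{1+\tau}{1-\tau}\Big)^n\ge\frac{\theta a}{4en}\,r^n .
\]
In the last step we used that $\log\frac{1+t}{1-t}$ has derivative at most $2/a$ on $[0,\theta]$. Since $4e<11$, (b) follows.
\end{proof}

These models have $\kappa_\M(0)=1$, so (a) gives the lower bound in Theorem~\ref{thm:main}.

\begin{remark}
The models are close to a non-minimal one. Some degeneracy is unavoidable, because all KYP solutions of a minimal passive model lie between two extremal solutions $X_-\le X_+$ \cite{Wil71}. A large $\kappa(X)$ thus requires a large quotient $\lambda_{\max}(X_+)/\lambda_{\min}(X_-)$.
\end{remark}

\section{Robust representations with controlled condition number}\label{sec:upper}

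Until the last proof of this section we assume that, for some $X_1>0$,
\begin{equation}\label{H}
W(I)\ge0,\qquad W(X_1)\ge2P,\qquad\text{where }P=\hat X_1 .
\end{equation}
Nothing is assumed about $\kappa(X_1)$. We look for a well conditioned $X$ with $W_\theta(X)\ge0$.

\subsection{Interpolating two storage functions}

The first construction is $X=f(X_1)$ with an operator monotone $f$, as in \cite{Don}. The margin is controlled by the logarithmic derivative of $f$ at the eigenvalues of $P$, so $f$ may be nearly constant between them.

\begin{lemma}\label{lem:f}
Assume \eqref{H}, and let $\Sigma\subset(0,\infty)$ be a set of at most $l+1$ points that contains $1$. There is a positive increasing rational function $f$ on $(0,\infty)$ with $f(1)=1$ such that
\begin{itemize}
\item[(i)] $W(f(X_1))\ge2Pf'(P)$;
\item[(ii)] $\mu f'(\mu)\ge\theta f(\mu)$ for all $\mu\in\Sigma$;
\item[(iii)] $f(\max\Sigma)\le r^{2l}f(\min\Sigma)$;
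\item[(iv)] if $\max\Sigma=1$, then $f\le2/a$ on $(0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\mathcal E=\bigcup_{\mu\in\Sigma}[\mu/r,\mu r]$ as a disjoint union of intervals $[\alpha_j,\beta_j]$. Let $f$ be the multiple of $\prod_j(\mu+\alpha_j)/(\mu+\beta_j)$ with $f(1)=1$. Its zeros and poles interlace and its residues are negative. Therefore
\[
f(\mu)=f(0)+\sum_jc_j\frac{\mu}{\mu+\beta_j},\qquad f(0)>0,\quad c_j>0 .
\]
For $F=P(P+tI)^{-1}$ with $t>0$, assumption \eqref{H} gives
\[
(P+tI)(FM+M^\HH F)(P+tI)=PW(I)P+tW(X_1)\ge2tP .
\]
So $FM+M^\HH F\ge2tP(P+tI)^{-2}$. Adding these inequalities with weights $c_j$, together with $f(0)W(I)\ge0$, proves (i), because $f(P)=\diag(f(X_1),I)$.

The definition of $f$ also gives
\begin{equation}\label{logf}
\log\frac{f(\mu_2)}{f(\mu_1)}=\int_{\mathcal E}\Big(\frac1{\mu_1+t}-\frac1{\mu_2+t}\Big)dt .
\end{equation}
For $\mu\in\Sigma$ we obtain (ii) from
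\[
\frac{\mu f'(\mu)}{f(\mu)}=\int_{\mathcal E}\frac{\mu\,dt}{(\mu+t)^2}\ge\int_{\mu/r}^{\mu r}\frac{\mu\,dt}{(\mu+t)^2}=\frac{r-1}{r+1}=\theta .
\]
For (iii) we may assume $\mu_1=\min\Sigma<\mu_2=\max\Sigma$. The integrand in \eqref{logf} is positive and is bounded by each of $\frac1{\mu_1+t}$, $\frac1t-\frac1{\mu_2+t}$ and $\frac1t$. The first two bounds show that the intervals around $\mu_1$ and $\mu_2$ contribute at most $\log r$ each. Each of the at most $l-1$ other intervals contributes at most $2\log r$. Finally, if $\max\Sigma=1$, then $\log f\le\int_0^r dt/(1+t)=\log(2/a)$.
\end{proof}

\begin{corollary}\label{cor:crude}
Under \eqref{H} there is $X>0$ with $W_\theta(X)\ge0$ and $\kappa(\hat X)\le r^{2n}$.
\end{corollary}

\begin{proof}
Let $\Sigma$ be the spectrum of $P$, which has at most $n+1$ points, and take $X=f(X_1)$.
\end{proof}

\subsection{A Gramian estimate}

To gain the factor $n^{-1/4}$, we treat the large eigenvalues of $X_1$ by a Gramian. For $k\ge1$ put $\Lambda_k=\eta_0+\dots+\eta_{k-1}$, so that $\Lambda_k\ge\eta_0=1/a\ge1$. Lemma~\ref{lem:eta} and the inequality $\theta k\le(1+j\theta)(k-j)$ for $0\le j<k$ give
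\begin{equation}\label{Lam}
\Lambda_k\le\frac{r^{2k}}{\sqrt k}\cdot\frac{\sqrt2}{a\sqrt\theta}\sum_{j\ge1}\sqrt j\,r^{-2j}.
\end{equation}
For a function $\varphi\ge0$ we write $\langle\varphi\rangle=\int_0^\infty e^{2\theta t}\varphi(t)\,dt$.

\begin{lemma}\label{lem:exp}
Let $\zeta(t)=C_0e^{tA_0}p_0$ be a vector function, where $A_0$ has order at most $k$ and all its eigenvalues have real part at most $-1$. Then
$\langle\|\zeta\|^2\rangle\le\Lambda_k\int_0^\infty\|\zeta\|^2dt$.
\end{lemma}

\begin{proof}
It suffices to treat one component, with $\int_0^\infty|\zeta|^2dt=1$. Its Laplace transform $\hat\zeta$ is strictly proper with denominator $\prod_{j=1}^k(s+\lambda_j)$, where $\Re\lambda_j\ge1$. It therefore lies in the span of the Takenaka--Malmquist functions
\[
\psi_j(s)=\frac{\sqrt{2\Re\lambda_j}}{s+\lambda_j}\prod_{\nu<j}\frac{s-\bar\lambda_\nu}{s+\lambda_\nu},\qquad j=1,\dots,k,
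\]
which are orthonormal on the imaginary axis for the measure $d\omega/2\pi$. Hence $|\hat\zeta(s)|^2\le\sum_j|\psi_j(s)|^2$. For $s=i\omega-\theta$ put $h_j=4\theta\Re\lambda_j/|s+\lambda_j|^2$. Then $2\theta|\psi_j|^2=h_j\prod_{\nu<j}(1+h_\nu)$. Telescoping and the arithmetic-geometric mean inequality give
\begin{equation}\label{amgm}
2\theta\sum_j|\psi_j|^2=\prod_j(1+h_j)-1\le\frac1k\sum_j\big((1+h_j)^k-1\big).
\end{equation}
For an integer $p\ge1$ and $\alpha=\Re\lambda_j$, the integral $\int h_j^p\,d\omega$ is a constant times $\alpha^p(\alpha-\theta)^{1-2p}$, which decreases in $\alpha$. So the integral of the right side of \eqref{amgm} is largest when all $\lambda_j=1$. In that case \eqref{amgm} is an equality and $\frac1{2\pi}\int|\psi_j|^2d\omega=\eta_{j-1}$. Plancherel's theorem completes the proof.
\end{proof}

The next lemma reduces trajectories of order $n$ to signals of order $k$. The auxiliary matrix $\tilde A$ in its proof is the one used in \cite{Glo} for Hankel norm approximation.

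\begin{lemma}\label{lem:gram}
Assume \eqref{H}, and suppose that at most $k$ eigenvalues of $X_1$ exceed $1$, where $k\ge1$. Let $Y=X_1(X_1+I)^{-1}$. Then
\[
\Gamma=\int_0^\infty e^{2\theta t}e^{tA^\HH}Ye^{tA}\,dt
\]
satisfies $V_\theta(\Gamma)=Y$ and $0<\Gamma\le\dfrac{14\Lambda_k}{\theta a^2}I$.
\end{lemma}

\begin{proof}
We use only $V_0:=V(I)\ge0$ and $V_1:=V(X_1)\ge2X_1$. The second inequality shows that the eigenvalues of $A$ have real part at most $-1$. So the integral converges and solves the Lyapunov equation. By replacing $X_1$ with $(1-\epsilon)X_1$ and letting $\epsilon\downarrow0$, we may assume that $Q=X_1-I$ is invertible.

Put $\tilde A=Q^{-1}(X_1A+A^\HH)$. Then
\[
-Q\tilde A-\tilde A^\HH Q=V_0+V_1\ge2X_1>0 .
\]
By the inertia theorem \cite{OS}, $\mathbb C^n$ is the direct sum of the stable subspace $\mathcal S$ and the antistable subspace $\mathcal U$ of $\tilde A$. Moreover, $Q$ is positive definite on $\mathcal S$ and negative definite on $\mathcal U$, so $\dim\mathcal S\le k$. If $\tilde Ap=\lambda p$ with $0\ne p\in\mathcal S$, then $-\Re\lambda\;Q[p]\ge X_1[p]>Q[p]>0$. Thus $\Re\lambda<-1$.

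Split a unit vector as $x_0=p_0+b_0$ with $p_0\in\mathcal S$ and $b_0\in\mathcal U$, and define
\[
x=e^{tA}x_0,\quad p=e^{t\tilde A}p_0,\quad q=X_1^{-1}p,\quad z=x-p+q,\quad h=\|p\|^2-X_1[q].
\]
Since $p-q=X_1^{-1}Qp$, we have $\frac d{dt}(p-q)=Ap+X_1^{-1}A^\HH X_1q$. As $h=(I-X_1^{-1})[p]$, this gives
\[
\dot h=-V_0[p]-V_1[q]=-\|\zeta\|^2,\qquad \dot z=Az+X_1^{-1}V_1q,
\]
where $\zeta=(V_0^{1/2}p,\,V_1^{1/2}q)$. In particular $h(t)=\int_t^\infty\|\zeta\|^2\ge0$. Expanding $z(0)=b_0+X_1^{-1}p_0$ shows that
\[
X_1[z(0)]+h(0)=\|x_0\|^2+Q[b_0]\le1 .
\]
Lemma~\ref{lem:exp} now yields $\langle\|\zeta\|^2\rangle\le\Lambda_k$. Consequently $\langle h\rangle\le\Lambda_k/(2\theta)$ and $2\langle X_1[q]\rangle\le\Lambda_k$. Furthermore,
\[
\frac d{dt}X_1[z]=-V_1[z]+2\Re z^\HH V_1q\le-\Big(1-\frac a2\Big)V_1[z]+\frac2aV_1[q]
\le-(2\theta+a)X_1[z]+\frac2a\|\zeta\|^2 .
\]
Multiplying by $e^{2\theta t}$ and integrating, we find $a\langle X_1[z]\rangle\le1+2\Lambda_k/a$. Finally, $Y\le I$, $Y\le X_1$ and $x=p-q+z$ imply $Y[x]\le3(h+2X_1[q]+X_1[z])$. Hence
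\[
\Gamma[x_0]=\langle Y[x]\rangle\le3\Big(\frac1{2\theta}+1+\frac1a+\frac2{a^2}\Big)\Lambda_k\le\frac{14\Lambda_k}{\theta a^2}.\qedhere
\]
\end{proof}

\subsection{The exact order}

The Gramian $\Gamma$ ignores the ports. To use it in a storage function, we drive two copies of the system by the same input. Their difference then evolves without input, and we apply $\Gamma$ to this difference.

\begin{theorem}\label{thm:upper}
Under \eqref{H} there is $X>0$ with $W_\theta(X)\ge0$ and $\kappa(\hat X)\le c(\theta)^2r^{2n}/\sqrt n$. Here $c$ is a continuous function of $\theta\in(0,1)$ alone.
\end{theorem}

\begin{proof}
The assumption and the assertion are invariant under the substitution $(M,X_1,X)\mapsto(M^\HH,X_1^{-1},X^{-1})$. We may therefore assume that the number $l$ of eigenvalues of $X_1$ below $1$ is at most $n/2$. Put $k=n-l$, and take $Y$ and $\Gamma$ from Lemma~\ref{lem:gram}.

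Apply Lemma~\ref{lem:f} to the set $\Sigma$ of eigenvalues of $P$ in $(0,1]$. Let $X_2=f(X_1)$, $\gamma=8/a$ and $\Pi=P(P+I)^{-1}=\diag(Y,\frac12I)$. Then
\begin{equation}\label{X2}
r^{-2l}I\le X_2\le\frac2aI,\qquad W_\theta(X_2)\ge-\gamma\Pi .
\end{equation}
For the last inequality, observe that $2\mu f'(\mu)-2\theta f(\mu)$ is nonnegative on $\Sigma$, and is at least $-4/a\ge-\gamma\mu/(\mu+1)$ for $\mu>1$. The leading block of \eqref{X2} shows that $\Omega=X_2+3\gamma\Gamma$ satisfies $V_\theta(\Omega)\ge2\gamma Y$.

Let $\delta=a/(a+\gamma)$, so that $(1-\delta)a=\delta\gamma$. Define $X>0$ by
\begin{equation}\label{mix}
X[x]=\min_{(1-\delta)x_1+\delta x_2=x}\ \big\{(1-\delta)X_1[x_1]+\delta X_2[x_2]+\Omega[x_1-x_2]\big\}.
\end{equation}
The minimizer depends linearly on $x$. In the inner product defined by the objective, it is orthogonal to the kernel of the constraint. Hence, for all $z_1,z_2$,
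\[
x^\HH X\big((1-\delta)z_1+\delta z_2\big)=(1-\delta)x_1^\HH X_1z_1+\delta x_2^\HH X_2z_2+(x_1-x_2)^\HH\Omega(z_1-z_2).
\]
Given $v=(x,u)$, put $v_j=(x_j,u)$ and choose $z_j=-(A+\theta I)x_j-Bu$. Take twice the real part and add $2\Re u^\HH(Cx+Du-\theta u)$, which is affine in $x$. The result is
\begin{align*}
W_\theta(X)[v]&=(1-\delta)W_\theta(X_1)[v_1]+\delta W_\theta(X_2)[v_2]+V_\theta(\Omega)[x_1-x_2]\\
&\ge\delta\gamma\big(2P[v_1]-\Pi[v_2]+2Y[x_1-x_2]\big).
\end{align*}
This is nonnegative, because $\Pi[v_2]\le2\Pi[v_1]+2Y[x_1-x_2]$ and $\Pi\le P$.

It remains to bound $X$. The choice $x_1=0$ in \eqref{mix} gives $X\le X_2/\delta+\Omega/\delta^2\le c_1(\theta)\Lambda_kI$, with a continuous function $c_1\ge1$. On the other hand, $x=x_2+(1-\delta)(x_1-x_2)$ and $X_2\le\Omega$. At the minimizer we thus have
\[
X_2[x]\le2X_2[x_2]+2\Omega[x_1-x_2]\le\frac2\delta X[x].
\]
So $X\ge\frac\delta2r^{-2l}I$, and $\kappa(\hat X)\le2c_1(\theta)\delta^{-1}\Lambda_kr^{2l}$. The assertion follows from \eqref{Lam}, since $k+l=n$ and $k\ge n/2$.
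\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Suppose first that $\M$ is a strictly passive normalized pH model. For $\theta\xi_*<\xi_1<\xi_*$, the matrix $M/\xi_1$ satisfies \eqref{H} for some $X_1$. Apply Corollary~\ref{cor:crude} or Theorem~\ref{thm:upper} to it, with $\theta\xi_*/\xi_1$ in place of $\theta$. This gives matrices $X$ with $\xi(X)\ge\theta\xi_*$ for the original model. As $\xi_1\uparrow\xi_*$, they stay in a compact set of positive definite matrices, because $\kappa(\hat X)$ is bounded and $\hat X$ has the eigenvalue $1$. Passing to a limit point, we obtain $X$ with
\[
\xi(X)\ge\theta\xi_*,\qquad\kappa(X^{1/2})\le r^n\min\{1,c(\theta)n^{-1/4}\}.
\]
For a general strictly passive model and any $X_0=T_0^\HH T_0\in\Xp$, apply this to $\M_{T_0}$, which has the same $\xi_*$. The matrix $T_0^\HH XT_0$ has margin at least $\theta\xi_*$ for $\M$ and condition number at most $\kappa(X_0)\kappa(X)$. Taking the infimum over $X_0$ finishes the proof.
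\end{proof}

\section{The passivity radius and the $X$-passivity radii}\label{sec:gap}

We stated the two parts of Theorem~\ref{thm:lower} separately because $\rho_\M$ can exceed
\[
\hat\rho_\M=\sup_{X\in\Xpp}\rho_\M(X).
\]
Every model in a ball may have a storage function without one function serving the whole ball. The following theorem gives the exact size of this effect.

\begin{theorem}\label{thm:gap}
Let $\M$ be strictly passive, and let $X_0\in\Xp$ and $\kappa_0=\kappa(\hat X_0^{1/2})$. Then
\[
\hat\rho_\M\le\rho_\M\le\Big(\kappa_0+\sqrt{\kappa_0^2+1}\Big)\hat\rho_\M .
\]
For every $\kappa_0\ge1$ the constant is best possible. This is already so for minimal complex models with $n=2$, $m=1$, and for minimal real models with $n=4$, $m=2$. In particular, the sharp constant for normalized pH models is $1+\sqrt2$, and no constant is valid for all models.
\end{theorem}

\begin{proof}
\emph{The inequality.} Only the upper bound needs proof. Write $\rho=\rho_\M$, $P_0=\hat X_0$, $\varrho=\rho/(\kappa_0+\sqrt{\kappa_0^2+1})$ and $\lambda=(\|P_0^{-1}\|/\|P_0\|)^{1/2}$. Then
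\begin{equation}\label{consts}
\lambda\|P_0\|=\frac{\|P_0^{-1}\|}{\lambda}=\kappa_0,\qquad\frac{2\kappa_0}{\rho}+\frac{\varrho}{\rho^2}=\frac1\varrho .
\end{equation}
Fix $\omega\in\mathbb R$. Let $M_\omega=M+\diag(i\omega I,0)$, $E=[\,0\ \ I_m\,]^\TT$ and $\Phi=\mathcal T(i\omega)+\mathcal T(i\omega)^\HH>0$. Consider vectors $v=(x,u)$, $w$ and $y$ with
\begin{equation}\label{signals}
M_\omega v=w+Ey,
\end{equation}
and put $\sigma=2\Re u^\HH y$. We claim that
\begin{equation}\label{fdi}
\lambda\sigma+\|w\|^2/\varrho-\varrho\|v\|^2\ge0 .
\end{equation}

Suppose first that $\sigma\le0$. If $v\ne0$, put $\Delta=-wv^\HH/\|v\|^2$. Then $2\Re v^\HH\hat X(M+\Delta)v=\sigma\le0$ for every $X$, so $M+\Delta$ is not strictly passive. Thus
\begin{equation}\label{gain}
\sigma\le0\quad\Longrightarrow\quad\|v\|\le\|w\|/\rho .
\end{equation}
Also $0\le W(X_0)[v]=\sigma+2\Re v^\HH P_0w$, and hence $-\lambda\sigma\le2\kappa_0\|w\|^2/\rho$. Together with \eqref{gain} and \eqref{consts}, this gives \eqref{fdi}.

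To prepare the other case, let $H=M_\omega+E\,\mathcal T(i\omega)^\HH E^\HH$. Applying \eqref{gain} with $y=-\mathcal T(i\omega)^\HH u$ shows that $\|H^{-1}\|\le1/\rho$. Since $HP_0^{-1}+P_0^{-1}H^\HH\ge E\Phi E^\HH$, we have
\[
H^{-1}E\Phi E^\HH H^{-\HH}\le P_0^{-1}H^{-\HH}+H^{-1}P_0^{-1}\le\frac{2\kappa_0\lambda}\rho I .
\]
A solution of \eqref{signals} with $w=0$ satisfies $Hv=E\Phi u$. Therefore
\begin{equation}\label{hom}
w=0\quad\Longrightarrow\quad\|v\|^2\le\frac{2\kappa_0\lambda}\rho\,\Phi[u].
\end{equation}

Now let $\sigma>0$. For fixed $w$, the solutions of \eqref{signals} depend affinely on $u$, and $\sigma=\Phi[u-u_c]-\Phi[u_c]$ for some $u_c$. On the segment from $u_c$ to $u$ there is a point $u'$ at which $\sigma$ vanishes. It satisfies
\[
\Phi[u-u']=\big(\Phi[u-u_c]^{1/2}-\Phi[u_c]^{1/2}\big)^2\le\sigma .
\]
Let $v'$ be the solution belonging to $u'$. We apply \eqref{gain} to $v'$ and \eqref{hom} to $v-v'$, and then use the Cauchy--Schwarz inequality:
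\[
\|v\|^2\le\Big(\frac{\|w\|}\rho+\sqrt{\frac{2\kappa_0\lambda\sigma}\rho}\Big)^2
\le\Big(\frac\varrho{\rho^2}+\frac{2\kappa_0}\rho\Big)\Big(\frac{\|w\|^2}\varrho+\lambda\sigma\Big).
\]
By \eqref{consts}, this is \eqref{fdi}.

With $w=(w_1,w_2)$, equation \eqref{signals} reads $i\omega x=Ax+Bu+w_1$ and $y=Cx+Du-w_2$. Replace $\varrho$ in \eqref{fdi} by any $\varrho'\in(0,\varrho)$. The left side is then at least a fixed positive multiple of $\|u\|^2+\|w\|^2$, so Lemma~\ref{lem:kyp} applies with $e=(u,w)$. Writing its solution as $\lambda X$, we obtain
\[
2\lambda\Re v^\HH\hat X(Mv-w)>\varrho'\|v\|^2-\|w\|^2/\varrho'\qquad\text{for all }(v,w)\ne0 .
\]
The choice $w=-\Delta v$ shows that $W(X)+\hat X\Delta+\Delta^\HH\hat X>0$ whenever $\|\Delta\|\le\varrho'$. In particular $V(X)>0$, so $X>0$ by Lyapunov's theorem. Hence $\hat\rho_\M\ge\varrho$.

\smallskip
\emph{Sharpness.} For large $d>0$ let $\beta=2\sqrt{\kappa_0d}$ and
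\[
M=\left[\begin{array}{cc|c}1&0&0\\2\kappa_0&1+2id&\beta\\\hline\beta&0&d\end{array}\right],\qquad X_0=\diag(\kappa_0,1/\kappa_0).
\]
Then $\kappa(\hat X_0^{1/2})=\kappa_0$, and $W(X_0)=2gg^\TT\ge0$ with $g=(\sqrt{\kappa_0},1/\sqrt{\kappa_0},\sqrt d)^\TT$.

The resolvent $Z=(i\omega I-A)^{-1}$ is lower triangular. Its diagonal entries are $z_1=(1+i\omega)^{-1}$ and $z_2=(1+i\omega+2id)^{-1}$, and $Z_{21}=-2\kappa_0z_1z_2$. Since $|z_1z_2|\le1/d$, we have $\|Z\|\le1+2\kappa_0/d$. Fix $\epsilon<1$ and let $\|\Delta\|\le\epsilon$. For large $d$ we have $\epsilon\|Z\|<1$ at all frequencies. The perturbed state matrix $A+\Delta_A$ is then asymptotically stable, and its resolvent $Z'$ is bounded uniformly in $\omega$, $\Delta$ and $d$. The identity
\[
Z'=Z+Z(\Delta_A+\Delta_AZ'\Delta_A)Z
\]
gives $Z'_{12}=O(|z_1z_2|)=O(1/d)$. As $C=\beta e_1^\TT$ and $B=-\beta e_2$, the perturbed transfer function equals $d+O(\sqrt d)$ uniformly on the imaginary axis. By Lemma~\ref{lem:kyp} and Lyapunov's theorem, the perturbed model is strictly passive for large $d$. Hence $\liminf_{d\to\infty}\rho_\M\ge1$.

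Now let $X\in\Xpp$ and $t=\rho_\M(X)$. By \eqref{rhoX}, $W(X)\ge t(\gamma\hat X^2+\gamma^{-1}I)$ for some $\gamma>0$. Evaluating this at $(0,1,-s\sqrt{\kappa_0/d})^\TT$ with $s=X_{22}$ gives
\[
2s-2\kappa_0s^2\ge t(\gamma s^2+\gamma^{-1}).
\]
The discriminant of this quadratic in $s$ must be nonnegative, so $t^2+2\kappa_0t/\gamma\le1$. Next multiply the matrix inequality by $\hat X^{-1}$ on both sides, and evaluate at $(1,0,-s\sqrt{\kappa_0/d})^\TT$ with $s=(X^{-1})_{11}$. This gives the same inequality with $\gamma$ and $\gamma^{-1}$ exchanged. One of these two numbers is at least $1$, so $t^2+2\kappa_0t\le1$. Therefore
\[
\hat\rho_\M\le\Big(\kappa_0+\sqrt{\kappa_0^2+1}\Big)^{-1}.
\]

For a real example, replace the scalars $1$ and $i$ in $M$ and $X_0$ by $I_2$ and $N=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The resolvent estimates hold blockwise. The two test vectors are tensored with a unit eigenvector $e$ of $N$, and $s$ becomes $X_{22}[e]$ or $(X^{-1})_{11}[e]$. The conclusions are unchanged.

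Finally, $\rho_\M$ is a distance function of $M$ and $\hat\rho_\M$ is a supremum of such functions, so both are $1$-Lipschitz. Remark~\ref{rem:min} therefore gives minimal examples with the same $X_0$ and an arbitrarily close quotient.
\end{proof}

\section{Conclusion}\label{sec:concl}

For strictly passive continuous-time models and fixed $\theta\in(0,1)$, the worst-case loss of conditioning needed to reach the margin $\theta\xi_*$ has order $n^{-1/4}\big(\frac{1+\theta}{1-\theta}\big)^n$. This limits every rule for choosing the storage function. A rule that loses only a polynomial factor in conditioning cannot guarantee more than a fraction $O(\log n/n)$ of the optimal margin. For a normalized pH model, single storage functions certify the true passivity radius up to the sharp factor $1+\sqrt2$.

Some questions remain. We have not determined the asymptotic constant in Theorem~\ref{thm:main}. If the requirement is placed on the true passivity radius, our results give the exponential base, but leave the prefactor between the orders $n^{-1}$ and $n^{-1/4}$. Discrete-time and descriptor systems are not covered.

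\begin{thebibliography}{99}

\bibitem{AAS} F.~Achleitner, A.~Arnold, and B.~Signorello. On optimal decay estimates for ODEs and PDEs with modal decomposition. arXiv:1802.00767.

\bibitem{BMNV} D.~Bankmann, V.~Mehrmann, Y.~Nesterov, and P.~Van Dooren. Computation of the analytic center of the solution set of the linear matrix inequality arising in continuous- and discrete-time passivity analysis. \emph{Vietnam J. Math.}, 48, 2020. arXiv:1904.08202.

\bibitem{BMV} C.~Beattie, V.~Mehrmann, and P.~Van Dooren. Robust port-Hamiltonian representations of passive systems. \emph{Automatica}, 100:182--186, 2019. Numbering as in arXiv:1801.05018.

\bibitem{BPV} P.~Benner, A.~Prajapati, and P.~Van Dooren. Robust forms for passive descriptor systems. arXiv:2609.39465.

\bibitem{DS} E.~B. Davies and B.~Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. \emph{J. Approx. Theory}, 141:189--213, 2006.

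\bibitem{Don} W.~F. Donoghue. The interpolation of quadratic norms. \emph{Acta Math.}, 118:251--270, 1967.

\bibitem{Glo} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Internat. J. Control}, 39:1115--1193, 1984.

\bibitem{MV} V.~Mehrmann and P.~Van Dooren. Optimal robustness of port-Hamiltonian systems. \emph{SIAM J. Matrix Anal. Appl.}, 41:134--151, 2020. Numbering as in arXiv:1904.13326.

\bibitem{MR} A.~Mullhaupt and K.~Riedel. Exponential condition number of solutions of the discrete Lyapunov equation. arXiv:1803.04046.

\bibitem{OS} A.~Ostrowski and H.~Schneider. Some theorems on the inertia of general matrices. \emph{J. Math. Anal. Appl.}, 4:72--84, 1962.

\bibitem{OV} M.~Overton and P.~Van Dooren. On computing the complex passivity radius. In \emph{Proc. 44th IEEE Conference on Decision and Control}, 2005.

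\bibitem{PD} A.~Packard and J.~Doyle. The complex structured singular value. \emph{Automatica}, 29:71--109, 1993.

\bibitem{Ran} A.~Rantzer. On the Kalman--Yakubovich--Popov lemma. \emph{Systems Control Lett.}, 28:7--10, 1996.

\bibitem{peaks} \emph{Sharp similarity bounds for transient peaks of matrix powers and exponentials}. Preprint, arXiv:2612.44172.

\bibitem{SZ} O.~Szehr and R.~Zarouf. Maximum of the resolvent over matrices with given spectrum. arXiv:1501.07007.

\bibitem{Wil71} J.~C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 16:621--634, 1971.

\end{thebibliography}
\end{document}
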